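\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\e{\epsilon}
\def\bx{{\mathbf x}}
\def\bz{{\mathbf z}}
\def\bg{{\mathbf g}}
\def\bu{{\mathbf u}}
\def\bv{{\mathbf v}}
\def\avg{{\rm avg}}

\begin{document}

\title{The Distance Traveled in Strongly Convex Optimization on Time-Varying Directed Graphs of Unknown Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the nodes of a time-varying directed network must move in order to meet at the minimizer of a sum of smooth strongly convex functions, when they know neither their number $n$ nor the graph sequence. Let $\kappa$ be the condition number, and let each function have its minimizer within unit distance of the starting point. For $n\ge\kappa$, the optimal worst-case distance is $\kappa\ln(n/\kappa)+O(\kappa)$ for the node that travels farthest and $\Theta(\kappa\sqrt{\ln n/\ln 2\kappa})$ for the average node. For $n<\kappa$, both are $\Theta(\sqrt{n\kappa})$. One protocol attains all these bounds from noisy gradients while converging at an $O(1/t)$ rate. We also find the tradeoff between the distance and the length of the transient.
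\end{abstract}

\section{Introduction}
We study how much the nodes of a network have to move in order to minimize a sum of convex functions together. Each of $n$ nodes has access to one function on $\R^d$ and holds one point of $\R^d$, and all these points should approach the minimizer of the sum. When the nodes are vehicles choosing a meeting place, or mobile sensors locating a source, the points are physical positions and every change in them costs fuel.

Our setting is that of Nedi\'c and Olshevsky~\cite{NO16}. The links are directed and change over time, the network is only connected over windows of some length $B$, the gradients are noisy, and no node knows $n$ or the graph sequence. Building on the push-sum protocol~\cite{KDG,NO15}, they showed that stochastic gradient-push converges at an $O((\ln t)/t)$ rate for strongly convex functions with Lipschitz gradients. A variant was later shown to match the centralized $O(1/t)$ rate asymptotically~\cite{SOP}. As far as the asymptotic rate is concerned, then, ignorance of the network is free.

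The conclusion of~\cite{NO16} suggests the distance traveled as another measure of performance, and raises the possibility of tradeoffs between such measures. We ask the following question: {\em what does ignorance of the network cost in distance?} A node that knows neither $n$ nor $B$ can never be sure that it has heard from everybody, so it must eventually move on information that may be incomplete. It is not obvious that the distance can be bounded independently of $B$ at all. Gradient-push itself can travel an infinite distance on two nodes.

Our main result answers the question over all protocols. If $\kappa$ is the condition number and the individual minimizers lie within distance $R$ of the start, a node that knows $n$ or $B$ travels $\Theta(R\sqrt\kappa)$ in the worst case. Without this knowledge the optimal distance is $\kappa R\ln(n/\kappa)+O(\kappa R)$ for $n\ge\kappa$, while the optimal average over the nodes grows only like $\sqrt{\ln n}$. The lower bounds hold in the plane and without noise. Minimizing the distance costs only a constant factor in the asymptotic mean-square error. On the other hand, for a given $B$ the distance can be reduced further by accepting a longer transient, and we determine this tradeoff up to constant factors.

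We know of no earlier bounds for this problem, but several lines of work are close to it. Chazelle's $s$-energy~\cite{Ch11,Ch19} bounds the motion of averaging systems on undirected or cut-balanced graphs, with no connectivity assumption, by $(3/\rho)^{n-1}$, where $\rho$ is the smallest nonzero weight. The path length of centralized gradient methods is studied in~\cite{BDLM,DDDL,GBR}, and movement costs in online optimization in, for example,~\cite{AGG}. Hendrickx and Rabbat~\cite{HR} identified $R\sqrt\kappa$ as the scale on which the minimizer of the sum can lie. Combined with the standard stability estimate for follow-the-leader (see~\cite{SJT}), this shows that the minimizer moves $O(\kappa^{3/2}R\ln n)$ in total as functions are added one at a time; one step of our proof replaces this estimate by a sharp one. Finally, the time needed to compute in dynamic networks of unknown size is studied in~\cite{DV}, where changes of the output are not charged.

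Section~\ref{sec:results} sets up the problem, gives the algorithm, and states three theorems, which are proved in Sections~\ref{sec:p1}, \ref{sec:p2} and~\ref{sec:p3}. Section~\ref{sec:ex} works out an estimation example exactly, and Section~\ref{sec:concl} lists some open questions.

\noindent{\bf Notation}: Vectors in $\R^d$ are in boldface, $\|\cdot\|$ is the Euclidean norm, and a prime on a vector denotes transposition. The node set is $V=\{1,\ldots,n\}$. For nonempty $S\subseteq V$ we write $F_S=\sum_{i\in S}f_i$, and $\bz_S$ is the minimizer of $F_S$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

\section{Problem, Algorithm and Main Results}\label{sec:results}
The nodes want to gather at the solution $\bz^*=\bz_V$ of the problem
\[\hbox{minimize }\ \sum_{i=1}^n f_i(\bz)\quad\hbox{over }\bz\in\R^d .\]
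Once per time step, node $i$ may choose a point $\bu$ and observe $\nabla f_i(\bu)+{\bf N}_i(\bu)$. Given $\bu$, the noise is independent of all other samples, has mean zero, and satisfies $\E\|{\bf N}_i(\bu)\|^2\le\sigma^2$. At time $t$ each node can broadcast to its out-neighbors in a directed graph $G(t)$. The deterministic sequence $\{G(t)\}$ is called $B$-strongly-connected if the union of $G(kB),\ldots,G((k+1)B-1)$ is strongly connected for every $k\ge0$.

\begin{assumption}\label{as}$~$\\
(a) The sequence $\{G(t)\}$ is $B$-strongly-connected for some $B$.\\
(b) Each $f_i$ is $\mu$-strongly convex, has $M$-Lipschitz gradients, and has its minimizer within distance $R$ of the origin.
\end{assumption}

We set $\kappa=M/\mu$. Every node has a name, and the names are arbitrary distinct real numbers; anonymous nodes can obtain names by drawing them uniformly from $[0,1]$. An {\em instance} consists of $n\ge1$, the names, the functions, the noise distributions and the graph sequence, subject to Assumption~\ref{as}.

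A {\em protocol} is a possibly randomized rule by which a node chooses its samples, its messages and its position $\bz_i(t)$, starting from $\bz_i(0)={\bf 0}$. The rule may use $d,\mu,M,R,\sigma$, the time, and the node's own name, out-degrees, samples and received messages. It is not given $n$ or $B$. A protocol is {\em correct} if, on every instance, $\bz_i(t)\to\bz^*$ in probability for all $i$. The distance traveled by node $i$ is
\[\ell_i=\sum_{t\ge0}\|\bz_i(t+1)-\bz_i(t)\|.\]
We are interested in
\[T_{\max}(n)=\inf\,\sup\,\max_i\E\ell_i,\qquad T_\avg(n)=\inf\,\sup\,\frac1n\sum_{i=1}^n\E\ell_i,\]
where the infimum is over correct protocols and the supremum is over instances with $n$ nodes.

To motivate the algorithm, let us first look at the gradient-push method of~\cite{NO16} with stepsizes satisfying $\sum_t\alpha(t)=\infty$. Take two nodes with the scalar functions $(z-1)^2/2$ and $(z+1)^2/2$, without noise, and let the graph be alternately complete and empty. If $G(t-1)$ is complete and $G(t)$ is empty, then $z_1(t)=z_2(t)$ and $z_1(t+1)-z_2(t+1)=2\alpha(t)$. The stepsizes have an infinite sum over the even or over the odd times, so $\ell_1+\ell_2=\infty$ for one of the two alternations. The trouble is that a node drifts toward its own minimizer whenever the other is silent. In our algorithm a node never goes back to working for a smaller set of nodes. We describe it in units where $\mu=R=1$, which amounts to replacing $f_i(\bz)$ by $f_i(R\bz)/(\mu R^2)$ and $\sigma$ by $\sigma/(\mu R)$.

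{\em Teams.} Nodes make signed announcements, and at every step each node broadcasts all the announcements it knows. An announcement reaches a new node in every full window of length $B$, so it reaches everybody within $nB$ steps. The {\em roster} of a node is the set of names it has seen, including its own. A node announces its roster at time $0$ and whenever it changes. A set $S$ is a {\em team} if each of its members has had the roster $S$ at some time. This adapts the stable-vector technique of~\cite{ABDPR}.

The singletons and $V$ are teams. Two teams that share a node are both rosters of that node, so one contains the other. If the maximal teams strictly inside a team are $S_1,\ldots,S_r$, ordered by least name, we also declare $S_1\cup\cdots\cup S_j$ to be a team for $1<j<r$. The teams then form a {\em merge tree}: a binary tree of sets with root $V$ and the singletons as leaves, in which every other set $S$ is the disjoint union of its children $P$ and $Q$. We always write
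\[a=|P|\le b=|Q|,\]
breaking ties by least name. A node that has seen all members of a set announce that set has also seen their earlier rosters, so it knows the whole tree below that set. Each node can therefore work through its teams in increasing order.

{\em Joint steps.} Suppose that the members of a team hold a common iterate $\bx$, and that $H=\sum_j w_jf_j$ is a convex combination of their functions. In a joint step on $H$ with batch size $N$, each member $j$ draws $N$ samples at $\bx$ and announces their mean $\bg_j$. Once it has all the means, it computes the next iterate
\begin{equation}\label{eq:step}
\bx^+=\bx-\frac1\kappa\sum_jw_j\bg_j .
\end{equation}

{\em The work of a team.} A team $S$ of size $m$ uses the parameters
\[\e_m=\frac1{100\kappa^2m^2},\quad I_m=\Big\lceil\kappa\ln\frac{18\kappa}{\e_m^2}\Big\rceil,\quad N_m=1+\Big\lceil\frac{2\sigma^2(I_m+1)^2}{\e_m^2}\Big\rceil,\quad\gamma=1+\frac1{2\kappa}.\]
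It first performs an {\em approach}, which consists of consecutive stages of $I_m$ joint steps with batch size $N_m$. A singleton $\{i\}$ starts at the origin and runs one stage on $f_i$. Any other team starts at the checkpoint of its larger child $Q$ and runs one stage on each of the functions
\begin{equation}\label{eq:ramp}
H_s=\frac{F_Q+sF_P}{b+sa},\qquad s=2^{-J},\ldots,\tfrac12,1,\qquad J=\max\{0,\lceil\log_2(\kappa a/b)\rceil\}.
\end{equation}
The last iterate is the {\em checkpoint} of $S$, and it is announced. From the checkpoint $\bx_0$ the team continues with a {\em refinement} $\bx_0,\bx_1,\ldots$, in which $\bx_{k+1}$ is obtained by a joint step on $F_S/m$ with batch size $\lceil N_m\gamma^k\rceil$. (Geometrically growing batches are a standard device; see~\cite{FS}.) A node always completes an approach. It abandons a refinement as soon as it knows its next team and that team's starting point.

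{\em Motion.} In the {\em basic protocol}, a node stands at the last refinement iterate it has computed, and at the origin before there is one. In the {\em on-site protocol}, it moves to every iterate, so that it samples gradients only where it stands.

To state our first result, we set $\tau_{\max}=\tau_\avg=\sqrt{n\kappa}$ when $n<\kappa$, and
\[\tau_{\max}=\kappa\ln\frac{en}{\kappa},\qquad\tau_\avg=\kappa\sqrt{\frac{\ln n}{\ln2\kappa}}\qquad\hbox{when }n\ge\kappa .\]
Throughout, the theorems concern $d\ge2$ and $n\ge2$.

\begin{theorem}\label{thm1}
We have
\[T_{\max}(n)\asymp R\,\tau_{\max},\qquad T_\avg(n)\asymp R\,\tau_\avg .\]
Moreover, for $n\ge\kappa$,
\[\big|T_{\max}(n)-\kappa R\ln(n/\kappa)\big|\le5\kappa R .\]
The basic protocol attains all the upper bounds. The lower bounds hold even if there is no noise and every $G(t)$ is a disjoint union of complete graphs.
\end{theorem}

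Thus neither the noise nor the direction of the links affects the answer. The proof also shows that it would not help the nodes to know their own functions completely, or to know an upper bound on $n$.

By contrast, if $n$ is known exactly, the optimal distance is $\asymp R\sqrt\kappa$. The nodes can then stay at the origin until the refinement of $V$ begins, and the two bounds follow from Eq.~\eqref{eq:ball} and Lemmas~\ref{lem:ex}(a) and~\ref{lem:track} below. The same is true if $B$ is known: a roster at time $kB$ has at least $\min\{n,k+1\}$ names, so it is complete if it has at most $k$.

Our second result shows that the small distance is compatible with fast convergence, and covers nodes that can only take measurements at their own positions.

\begin{theorem}\label{thm2}
(a) For both protocols there is a time $t_1$, bounded by a polynomial in $n,B,\kappa$ and $\sigma/(\mu R)$, such that for all $i$ and $t\ge t_1$,
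\[\E\|\bz_i(t)-\bz^*\|^2\le\frac{18\sigma^2}{n\mu^2t}+\frac{R^2t_1^2}{t^2}.\]
(b) The on-site protocol satisfies
\[\max_i\E\ell_i\le C_0R\,\tau_{\max},\qquad\frac1n\sum_i\E\ell_i\le C_0R\,\tau_\avg,\]
where $C_0=C$ if $n\ge\kappa$ and $C_0=C\sqrt{\ln2\kappa}$ if $n<\kappa$. If it is run with $J=0$ in Eq.~\eqref{eq:ramp}, then part (a) remains true, and these bounds hold for all $n$ and $\kappa$ with $C_0$ depending only on $d$.
\end{theorem}

The leading term in part (a) has the order obtained by a centralized method with all $nt$ samples. Part (b) says that on-site sampling does not change the order of the distance in the plane or in space, nor in any dimension when $n\ge\kappa$. When $n<\kappa$ and the dimension is unrestricted, our bounds for on-site sampling are a factor $\sqrt{\ln2\kappa}$ apart.

Theorem~\ref{thm1} takes the worst case over $B$. For a given $B$, nodes can save distance by being slow to react, and our last result measures how much. Call a correct protocol {\em $(\lambda,n)$-prompt} if, for every $B$ and every $B$-strongly-connected instance with at most $n$ nodes,
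\[\E\|\bz_i(t)-\bz^*\|\le R/50\qquad\hbox{for all $i$ and all }t\ge\lambda B.\]

\begin{theorem}\label{thm3}
For $\lambda\ge2$ and $B\ge1$, let
\[K=\min\Big\{n,\ 1+\frac{\ln B}{\ln\lambda}\Big\},\qquad\Psi=\min\Big\{K\sqrt\kappa,\ \sqrt{K\kappa\ln(en/K)},\ \tau_{\max}\Big\}.\]
(a) Every $(\lambda,n)$-prompt protocol has $\max_i\E\ell_i\ge cR\Psi$ on some $B$-strongly-connected instance with $n$ nodes.\\
(b) If $\lambda$ exceeds a fixed polynomial in $n,\kappa$ and $\sigma/(\mu R)$, then there is a $(\lambda,n)$-prompt protocol, which uses $\lambda$ but not $n$ or $B$, with $\max_i\E\ell_i\le CR\Psi$ on every such instance.
\end{theorem}

\section{Proof of Theorem \ref{thm1}}\label{sec:p1}
The idea is to reduce the problem to a geometric one. Given a merge tree, let $\{i\}=S_0\subset S_1\subset\cdots\subset S_r=V$ be the sets that contain node $i$, and define
\[\Lambda_i=\|\bz_{S_0}\|+\sum_{k=1}^r\|\bz_{S_k}-\bz_{S_{k-1}}\|.\]
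We first determine how large these lengths can be. We then show that any correct protocol can be forced to travel them, and that the basic protocol travels little more.

From now on $\mu=R=1$, and we add constants to the functions so that $\min f_i=0$. Then $f_i({\bf 0})\le\kappa/2$. A convex combination $H$ of the $f_i$ is nonnegative and $1$-strongly convex, with $H({\bf 0})\le\kappa/2$. Hence
\begin{equation}\label{eq:ball}
\|\arg\min H\|\le\sqrt\kappa .
\end{equation}
As in the analysis of follow-the-leader~\cite{KV}, we use the optimal value $\Phi(S)=\min F_S$ as a potential. For a merge $S=P\cup Q$, define
\begin{equation}\label{eq:phi}
\phi_S=\Phi(S)-\Phi(P)-\Phi(Q)=\big[F_P(\bz_S)-\Phi(P)\big]+\big[F_Q(\bz_S)-\Phi(Q)\big].
\end{equation}
Both brackets are nonnegative. Sums indexed by $S$ will range over the non-leaf sets of the tree. For every set $U$ in the tree, telescoping gives
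\begin{equation}\label{eq:budget}
\sum_{S\subseteq U}\phi_S=\Phi(U)\le F_U({\bf 0})\le\kappa|U|/2 .
\end{equation}
Our first lemma charges the motion in one merge to this budget.

\begin{lemma}\label{lem:merge}
For a merge $S=P\cup Q$, both $a\|\bz_S-\bz_P\|$ and $b\|\bz_S-\bz_Q\|$ are at most $\sqrt{2\phi_S\min\{\kappa a,b\}}$.
\end{lemma}

\begin{pf}
Strong convexity and Eq.~\eqref{eq:phi} give $a\|\bz_S-\bz_P\|^2\le2\phi_S$ and $b\|\bz_S-\bz_Q\|^2\le2\phi_S$. Since $a\le\min\{\kappa a,b\}$, it only remains to show that $b\|\bz_S-\bz_Q\|\le\sqrt{2\phi_S\kappa a}$. Let $\bg=\nabla F_P(\bz_S)=-\nabla F_Q(\bz_S)$. The strong convexity of $F_Q$ gives $b\|\bz_S-\bz_Q\|\le\|\bg\|$. Since $\nabla F_P$ is $\kappa a$-Lipschitz, $\|\bg\|^2\le2\kappa a[F_P(\bz_S)-\Phi(P)]\le2\kappa a\phi_S$.
\end{pf}

We next add such terms over the tree. We allow general weights, which will be needed again in Section~\ref{sec:p2}.

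\begin{lemma}\label{lem:sum}
Given numbers $\omega_S\ge0$, let $X_i=\sum_{S\ni i}\sqrt{\phi_S\omega_S}/|S|$.\\
(a) If $\omega_S\le b$ for every merge, then $X_i\le C\sqrt{n\kappa}$ for all $i$.\\
(b) If $n\ge\kappa$ and $\omega_S\le\min\{\kappa a,\sqrt{\kappa ab}\}$ for every merge, then $X_i\le C\tau_{\max}$ for all $i$, and $\frac1n\sum_iX_i\le C\tau_\avg$.
\end{lemma}

\begin{pf}
For $1\le j\le\lceil\log_2n\rceil$, consider the sets $S\ni i$ with $2^{j-1}<|S|\le2^j$. They form a chain of at most $2^j$ sets. Their values $\phi_S$ sum to at most $\kappa2^j$ by Eq.~\eqref{eq:budget}. Their values $a$ sum to at most $2^j$, because $a$ is at most the number of nodes that the chain gains at $S$. By the Cauchy--Schwarz inequality, these sets contribute at most $2^{1-j}(\kappa2^j\sum\omega_S)^{1/2}$ to $X_i$.

In case (a) we have $\sum\omega_S\le4^j$, so the contribution is at most $2\sqrt{\kappa2^j}$. In case (b) we have $\omega_S\le a\min\{\kappa,\sqrt{\kappa2^j}\}$, so it is at most $2\min\{\kappa,\kappa^{3/4}2^{j/4}\}$. Summing over $j$ gives both bounds on $X_i$.

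For the average, we use the inequality
\[\min\{\kappa,\sqrt{\kappa x}\}\le\frac{4\kappa\ln x}{\ln2\kappa}\qquad\hbox{for }x\ge2.\]
If $x\ge\sqrt{2\kappa}$, it holds because the right side is at least $2\kappa$. Otherwise, $\ln2\kappa\le(4/e)(2\kappa)^{1/4}$ gives $\sqrt{\kappa x}\,\ln2\kappa\le(4\sqrt2/e)\kappa\le4\kappa\ln2$. Taking $x=|S|/a$, we obtain $\omega_S\le4\kappa a\ln(|S|/a)/\ln2\kappa$. Along the chain of any one node, the logarithms of the ratios of consecutive sizes add up to $\ln n$. Summing this over the nodes yields
\begin{equation}\label{eq:entropy}
\sum_S\Big(a\ln\frac{|S|}a+b\ln\frac{|S|}b\Big)=n\ln n .
\end{equation}
Therefore,
\[\sum_iX_i=\sum_S\sqrt{\phi_S\omega_S}\le\Big(\frac{\kappa n}2\cdot\frac{4\kappa n\ln n}{\ln2\kappa}\Big)^{1/2}=\sqrt2\,n\,\tau_\avg,\]
as claimed.
\end{pf}

\begin{corollary}\label{cor:upper}
For every merge tree, $\frac1n\sum_i\Lambda_i\le C\tau_\avg$. Furthermore, $\Lambda_i\le4\sqrt{n\kappa}$ if $n<\kappa$, and $\Lambda_i\le\kappa\ln(n/\kappa)+4\kappa$ if $n\ge\kappa$.
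\end{corollary}

\begin{pf}
The weights $\omega_S=\min\{\kappa a,b\}$ satisfy both conditions in Lemma~\ref{lem:sum}. By Lemma~\ref{lem:merge}, $\sum_i\Lambda_i\le n+2\sqrt2\sum_iX_i$, which proves the first claim.

For the second, the triangle inequality lets us assume that the chain of node $i$ gains one node at a time. Let $r_m=\sqrt{2\phi_S/\kappa}$, where $S$ is the set of size $m+1$ in the chain. By Lemma~\ref{lem:merge}, the step into $S$ has length at most $r_mw(m)$, where $w(x)=\min\{\kappa/x,\sqrt{\kappa/x}\}$. By Eq.~\eqref{eq:budget}, $\sum_{m\le k}r_m^2\le k+1$, and hence $\sum_{m\le k}r_m\le k+1$ for all $k<n$. Since $w$ is decreasing, summation by parts gives
\[\Lambda_i\le1+w(1)+\sum_{m=1}^{n-1}w(m)\le1+\sqrt\kappa+\int_0^nw(x)\,dx .\]
The integral equals $2\sqrt{n\kappa}$ if $n<\kappa$, and $2\kappa+\kappa\ln(n/\kappa)$ otherwise.
\end{pf}

We now show that these estimates are attained.

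\begin{lemma}\label{lem:ex}
Each of the following holds for some merge tree and some functions satisfying Assumption~\ref{as}(b):\\
(a) $\|\bz^*\|\ge\sqrt\kappa/3$;\\
(b) $\frac1n\sum_i\Lambda_i\ge c\,\tau_\avg$;\\
(c) $\Lambda_1\ge\kappa\ln(n/\kappa)-5\kappa$, provided that $n\ge\kappa$.
\end{lemma}

\begin{pf}
We work in one or two dimensions; the functions extend to $\R^d$ by adding half the squared norm of the remaining coordinates. Let $\beta=(\kappa+1)/2$, and call a node {\em neutral} if its function is $\|\bz\|^2/2$.

Let $\chi$ be a function on $\R$ with derivative $-1-(\kappa-1)\min\{1/2,\max\{0,1-s\}\}$ at $s$. For a unit vector $\bv\in\R^2$, the function $\|\bz\|^2/2+\chi(\bv'\bz)$ is $1$-strongly convex, has $\kappa$-Lipschitz gradients, and is minimized at $\bv$. On the half-plane $\bv'\bz\le1/2$ its gradient is $\bz-\beta\bv$. Given $\theta\in(0,1)$, an {\em up pair} consists of two nodes with $\bv=(\pm\sqrt{1-\theta^2},\theta)$, and a {\em down pair} of two nodes with $\bv=(\pm\sqrt{1-\theta^2},-\theta)$. Suppose that $S$ consists of neutral nodes and pairs, with $r\ge0$ more up pairs than down pairs. Setting the gradient to zero shows that
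\begin{equation}\label{eq:wedge}
\bz_S=\big(0,\ 2\beta r\theta/|S|\big)\qquad\hbox{whenever }4\beta r\theta^2\le|S| .
\end{equation}

{\em Part (a).} Take $\lfloor n/2\rfloor$ up pairs, one neutral node if $n$ is odd, and $\theta^2=1/(2\beta)$. Then $\|\bz^*\|\ge\frac23\sqrt{\beta/2}\ge\sqrt\kappa/3$.

{\em Part (b) for $n<\kappa$.} Take $\theta^2=n/(8\beta)$ and $p=\max\{1,\lfloor n/4\rfloor\}\ge n/7$ pairs, and let the other nodes be neutral. Merge the neutral nodes first, and then add the pairs one by one, alternately up and down. From the first pair on, the set has at least $n/2$ nodes, so Eq.~\eqref{eq:wedge} applies. The minimizer alternates between a point of norm at least $2\beta\theta/n\ge\frac12\sqrt{\kappa/n}$ and the origin. Thus at least $n/2$ nodes have $\Lambda_i\ge\sqrt{n\kappa}/14$.

{\em Part (b) for $n\ge\kappa$.} We amplify the stopped random walk, which is the usual example of a bounded martingale with large variation (see~\cite{MZ}). Let $q=\max\{2,2\lfloor\kappa/2\rfloor\}$, so that $q$ is even and $\kappa/2\le q\le\min\{n,2\kappa\}$. Set
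\[h=\Big\lfloor\frac{\ln n}{\ln q}\Big\rfloor\ge\frac{\ln n}{2\ln2\kappa},\qquad\eta=\frac1{\lceil\sqrt{2h}\rceil}\ge\frac1{3\sqrt h}.\]
Label the vertices of the complete $q$-ary tree of depth $h$ as follows. The root has label $0$. A vertex with label $x$ is {\em active} if $|x|<1$. The children of an active vertex have the labels $x+\eta,x-\eta,x+\eta,\ldots$, and the children of any other vertex have the label $x$. Along a uniformly random branch the labels form a martingale in $[-1,1]$ with second moment at most $h\eta^2\le1/2$. Hence at least half of the vertices at each depth are active.

Let $\psi$ be the continuous function with $\psi(0)=0$ that has slope $1$ within distance $\eta/4$ of $\eta\mathbb{Z}$ and slope $\kappa$ elsewhere. Then $\psi(x)=\beta x$ for $x\in\eta\mathbb{Z}$. To each leaf with label $u$ assign $\lfloor n/q^h\rfloor$ nodes whose functions have the derivative $\psi(z)-\beta u$, and hence the minimizer $u$. This uses at least $n/2$ nodes; the rest are neutral and are merged last. For any set $S$ of assigned nodes, $\psi(z_S)$ is $\beta$ times their mean label.

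At each vertex, merge the node sets of the children from left to right. Consider an active vertex with label $x$, and the union $S$ of its first $k$ children. If $k$ is even, then $z_S=x$. If $k$ is odd, then $\psi(z_S)=\beta x+\beta\eta/k\ge\psi(x+\eta/4)$, because $k\le2\kappa\le4\beta$. A node in the $k$'th child therefore makes $q-k$ moves of length at least $\eta/4$ at this vertex. The average over the children is at least $q\eta/16$. Adding over the depths, the average of $\Lambda_i$ over the assigned nodes is at least $hq\eta/32\ge c\kappa\sqrt h$.

{\em Part (c).} For odd $k$, let
\[\eta_k=\min\{1,\kappa/k\},\qquad\psi_k(z)=z+(\kappa-1)\,{\rm sgn}(z)\max\{0,|z|-\eta_k\},\]
and let $\xi_k=\psi_k(1)=\kappa-(\kappa-1)\eta_k$. Let $f_k$ and $f_{k+1}$ have the derivatives $\psi_k-\xi_k$ and $\psi_k+\xi_k$, so that their minimizers are $1$ and $-1$. Add the nodes in the order $1,2,\ldots,n$. The sum of the first $k$ functions is minimized at $0$ when $k$ is even. When $k$ is odd, its derivative is $kz-\xi_k$ on $[-\eta_k,\eta_k]$, and $\xi_k/k\le\eta_k$, so it is minimized at $\xi_k/k$. The least odd integer $k\ge\kappa$ is at most $3\kappa$. Comparing sums with integrals, we obtain
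\[\Lambda_1\ge2\sum_{k\ {\rm odd},\ \kappa\le k<n}\Big(\frac\kappa k-\frac{\kappa^2}{k^2}\Big)\ge\kappa\ln\frac n{3\kappa}-3\kappa,\]
which proves the claim.
\end{pf}

The next lemma turns these examples into lower bounds for protocols. It is an indistinguishability argument of the kind introduced by Angluin~\cite{An}.

\begin{lemma}\label{lem:force}
Fix a correct protocol, functions satisfying Assumption~\ref{as}(b), a merge tree and $\e\in(0,1)$. There is a noiseless instance with these functions, in which every $G(t)$ is a disjoint union of complete graphs, such that $\E\ell_i\ge(1-\e)(\Lambda_i-\e)$ for all $i$.
\end{lemma}

\begin{pf}
Performing the merges one at a time gives partitions $\Pi_0,\ldots,\Pi_{n-1}$ of $V$, from the singletons to $\{V\}$. We choose times $0=t_{-1}<t_0<\cdots<t_{n-1}$ inductively. For $t_{k-1}\le t<t_k$, the graph $G(t)$ is the union of the complete graphs on the blocks of $\Pi_k$. After $t_{n-1}$ it remains complete, so Assumption~\ref{as}(a) holds.

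To choose $t_k$, imagine that $\Pi_k$ is kept forever after $t_{k-1}$. No edge ever joins a block $S\in\Pi_k$ to its complement. The nodes of $S$ therefore behave exactly as in the instance that consists of $S$ alone, whose graph sequence is $(t_{k-1}+1)$-strongly-connected. By correctness they converge to $\bz_S$ in probability. Choose $t_k$ so that, with probability at least $1-\e/n$, every node is within $\e/(2n)$ of the minimizer of its block at time $t_k$. This event does not depend on the graphs from time $t_k$ on. All $n$ events occur with probability at least $1-\e$, and then $\ell_i\ge\Lambda_i-\e$ for all $i$.
\end{pf}

It remains to analyze our algorithm. To each iterate we attach a deterministic point, its {\em shadow}. The shadow of a refinement iterate of $S$ is $\bz_S$. The shadows of the iterates $0,\ldots,I_m$ of a stage on $H$ are those of exact gradient descent on $H$ with stepsize $1/\kappa$, started at the exact minimizer of the previous stage. In the first stage of a team they start at $\bz_Q$, or at the origin if the team is a singleton.

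\begin{lemma}\label{lem:track}
The following statements hold on every instance, with $J$ as in Eq.~\eqref{eq:ramp} or with $J=0$.\\
(a) All approaches are complete by time $\lambda_0B$, where $\lambda_0\ge2$ is an integer that is nondecreasing in $n$ and bounded by a polynomial in $n,\kappa,\sigma$.\\
(b) The refinement iterates of a team $S$ of size $m$ satisfy
\[\E\|\bx_k-\bz_S\|^2\le\frac{\e_m^2}{\gamma^{2k}}+\frac{3\sigma^2}{\kappa mN_m\gamma^k}\le\frac{2\e_m^2}{\gamma^k}.\]
(c) For each node, the expected sum of the distances between its iterates and their shadows is at most $1/2$.
\end{lemma}

\begin{pf}
The batch sizes and the numbers of steps are fixed in advance, so neither the tree nor the timing depends on the noise. All nodes know the tree by time $2nB$. A joint step with batch size $N$ ends within $N+nB+2$ time steps after all members are ready. An approach has at most $\log_2\kappa+2\le2\kappa$ stages, and a chain has at most $n$ teams. By induction up the tree, all approaches end by time $2nB+n[2\kappa I_n(N_n+nB+2)+nB+2]$. This proves (a).

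The map $\bx\mapsto\bx-\nabla H(\bx)/\kappa$ is a contraction with factor $\rho=1-1/\kappa$. Hence the mean-square distance $e_k$ from the $k$'th iterate of Eq.~\eqref{eq:step} to the minimizer of $H$ satisfies
\begin{equation}\label{eq:rec}
e_{k+1}\le\rho^2e_k+\frac{\sigma^2}{\kappa^2N}\sum_jw_j^2 .
\end{equation}
We claim that every stage of a team of size $m$ ends with $e_{I_m}\le\e_m^2$. By induction, a stage starts at the origin or within root-mean-square distance $1$ of the minimizer of a convex combination of the $f_i$. Thus $e_0\le9\kappa$ by Eq.~\eqref{eq:ball}, and $e_{I_m}\le9\kappa\rho^{2I_m}+\sigma^2/(\kappa N_m)\le\e_m^2$.

In a refinement we therefore have $e_0\le\e_m^2$, and also $\sum_jw_j^2=1/m$. Since $\rho\gamma\le1-1/(2\kappa)$, we have $\rho\le1/\gamma$ and $3\rho^2+1/\kappa\le3/\gamma$. The first inequality in (b) now follows from Eq.~\eqref{eq:rec} by induction. The second follows from $\sigma^2/N_m\le\e_m^2/8$.

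For (c), let $\delta_k$ be the expected distance between the $k$'th iterate of a stage and its shadow. Since $b\ge m/2$, the claim above gives $\delta_0\le4\e_m$. Also $\delta_{k+1}\le\rho\delta_k+\sigma/(\kappa\sqrt{N_m})$, so
\[\sum_{k=0}^{I_m}\delta_k\le\kappa\delta_0+(I_m+1)\frac\sigma{\sqrt{N_m}}\le5\kappa\e_m .\]
By (b) and $1-\gamma^{-1/2}\ge1/(6\kappa)$, the refinement contributes at most $9\kappa\e_m$. A team of size $m$ thus contributes at most $19\kappa^2\e_m=0.19/m^2$. The teams of a node have distinct sizes, and $\sum_m0.19/m^2<1/2$.
\end{pf}

We can now put the pieces together.

\begin{pf}[Proof of Theorem \ref{thm1}]
The basic protocol is correct by Lemma~\ref{lem:track}(a) and~(b). Moving the vertices of a polygonal path changes its length by at most twice the sum of the displacements. The shadows of the positions of node $i$ form a path of length at most $\Lambda_i$, so Lemma~\ref{lem:track}(c) gives
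\begin{equation}\label{eq:plus1}
\E\ell_i\le\Lambda_i+1 .
\end{equation}
All the upper bounds follow from Corollary~\ref{cor:upper}.

Lemmas~\ref{lem:ex} and~\ref{lem:force} give $T_{\max}(n)\ge T_\avg(n)\ge c\,\tau_\avg$, which settles the case $n<\kappa$. For $n\ge\kappa$ they also give $T_{\max}(n)\ge\kappa\ln(n/\kappa)-5\kappa$. In that case $\tau_\avg\ge\kappa/\sqrt2$, so the two bounds together yield $T_{\max}(n)\ge c\,\tau_{\max}$.
\end{pf}

\noindent{\bf Remark}: Long messages are not needed for Theorem~\ref{thm1}. Let nodes number their announcements and add names to their rosters one at a time, announcing only the new name. Since a team is determined by one member and its size, every announcement then consists of $O(d)$ numbers. Let each node broadcast just one known announcement per step, choosing the $r$'th announcement of an author with probability proportional to $r^{-2}$, and let it process each author's announcements in order. With probability $1$ every announcement still reaches every node, at times independent of the noise. This is all that correctness and Eq.~\eqref{eq:plus1} require.

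\section{Proof of Theorem \ref{thm2}}\label{sec:p2}
Part (a) is a matter of counting the time spent in the last refinement. For part (b) we must also pay for the paths followed during the approaches. The new functions may be very steep at the starting point $\bz_Q$, and the gradually increasing weights in Eq.~\eqref{eq:ramp} let us charge the path to $\phi_S$ nevertheless.

We use two known facts about exact gradient descent with stepsize $1/\kappa$ on a $1$-strongly convex function $H$ with $\kappa$-Lipschitz gradients. The total length of the trajectory from $\bx_0$ is at most
\begin{equation}\label{eq:gd}
\sqrt{8\,(H(\bx_0)-\min H)},\qquad\hbox{and also at most}\qquad C_d\,\|\bx_0-\arg\min H\|,
\end{equation}
where $C_d$ depends only on $d$. The second bound is proved in~\cite{GBR}, using the rectifiability of self-contracted curves~\cite{DDDL}. The first is the \L ojasiewicz estimate~\cite{BDLM,GBR}. To check its constant, write $E_k=H(\bx_k)-\min H$ and $g_k=\|\nabla H(\bx_k)\|$. Then $E_k-E_{k+1}\ge g_k^2/(2\kappa)$ and $g_k\ge\sqrt{2E_k}$, so $g_k/\kappa\le\sqrt8(\sqrt{E_k}-\sqrt{E_{k+1}})$.

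For a team $S$, let $\Gamma_S$ be the sum, over its stages, of the lengths of the shadow trajectories continued for infinitely many steps.

\begin{lemma}\label{lem:ramp}
With $J$ as in Eq.~\eqref{eq:ramp}, every merge satisfies $\Gamma_S\le C\sqrt{\phi_S\ln(1+\kappa a/b)/b}$.
\end{lemma}

\begin{pf}
Let $W_s=F_Q-\Phi(Q)+s(F_P-\Phi(P))$, with minimizer $\bu_s$ and minimum $v(s)$. The function $v$ is nondecreasing, with $v(0)=0$ and $v(1)=\phi_S$. Up to an additive constant, $H_s=W_s/(b+sa)$. By Eq.~\eqref{eq:gd}, a stage with weight $s$ started at $\bx$ has length at most $\sqrt{8\Delta/b}$, where $\Delta=W_s(\bx)-v(s)$ is its initial gap.

Consider the first stage, where $s=2^{-J}$ and $\kappa as/b\le\min\{1,\kappa a/b\}$. Let $\bg=\nabla F_P(\bu_s)$. Since $\nabla F_Q(\bu_s)=-s\bg$, we have $\|\bu_s-\bz_Q\|\le s\|\bg\|/b$, and so $\|\nabla F_P(\bz_Q)\|\le(1+\kappa as/b)\|\bg\|\le2\|\bg\|$. Moreover, $s\|\bg\|^2\le2\kappa as[F_P(\bu_s)-\Phi(P)]\le2\kappa a\phi_S$. As $W_s$ is $b$-strongly convex,
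\[\Delta\le\frac{s^2\|\nabla F_P(\bz_Q)\|^2}{2b}\le4\phi_S\min\{1,\kappa a/b\}.\]

Each of the other $J$ stages has a weight $2s$ and starts at $\bu_s$. With $Y=F_P(\bu_s)-\Phi(P)$, its gap is $v(s)+sY-v(2s)\le sY$. From $v(s/2)\le W_{s/2}(\bu_s)=v(s)-sY/2$ we get $sY\le2(v(s)-v(s/2))$. These $J$ gaps therefore sum to at most $2\phi_S$, and by the Cauchy--Schwarz inequality the stages have total length at most $4\sqrt{J\phi_S/b}$. The lemma follows because $\min\{1,\kappa a/b\}+J\le C\ln(1+\kappa a/b)$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm2}]
(a) By Lemma~\ref{lem:track}(a), every node has reached the $k$'th refinement iterate of $V$ by time
\[\lambda_0B+2\kappa N_n\gamma^k+k(nB+3).\]
Choose $t_1\ge6\kappa N_n$, of polynomial size, such that $\lambda_0B+3\kappa(nB+3)\ln t\le t/2$ for all $t\ge t_1$. Given $t\ge t_1$, let $k$ be the largest integer with $2\kappa N_n\gamma^k\le t/2$. Then $\gamma^k\ge t/(6\kappa N_n)$, and $k\le3\kappa\ln t$ because $\ln\gamma\ge1/(3\kappa)$. At time $t$ each node therefore stands at a refinement iterate of $V$ whose index is deterministic and at least $k$. By Lemma~\ref{lem:track}(b), its mean-square error is at most $t_1^2/t^2+18\sigma^2/(nt)$.

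(b) When node $i$ passes from a team $U$ to its parent $S$, its shadow goes from $\bz_U$ to $\bz_Q$, and then to $\bz_S$ along a path of length at most $\Gamma_S$. We have $\|\bz_U-\bz_Q\|\le\|\bz_U-\bz_S\|+\Gamma_S$. The approach of the singleton $\{i\}$ has length at most $2\sqrt\kappa$ by Eq.~\eqref{eq:gd}. Using Lemma~\ref{lem:track}(c) as before, we obtain
\[\E\ell_i\le1+2\sqrt\kappa+\Lambda_i+2\sum_{S\ni i}\Gamma_S .\]
The first three terms are controlled by Corollary~\ref{cor:upper}. By Lemma~\ref{lem:ramp} and $b\ge|S|/2$, the last is at most $CX_i$ for the weights $\omega_S=b\ln(1+\kappa a/b)$. Since $\ln(1+x)\le\min\{x,\sqrt x\}$, Lemma~\ref{lem:sum}(b) applies when $n\ge\kappa$. When $n<\kappa$, we apply Lemma~\ref{lem:sum}(a) to the weights $\omega_S/\ln2\kappa$.

If $J=0$, then $\Gamma_S\le C_d\|\bz_S-\bz_Q\|$ by Eq.~\eqref{eq:gd}. By Lemma~\ref{lem:merge}, the last term is at most $CC_dX_i$ for the weights $\omega_S=\min\{\kappa a,b\}$, and Lemma~\ref{lem:sum} covers all $n$ and $\kappa$.
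\end{pf}

\section{Proof of Theorem \ref{thm3}}\label{sec:p3}
A prompt protocol must react to each merge within a time comparable to $\lambda$ times the time already elapsed. Before time $B$ it can thus be made to change its destination about $K$ times, and it need not do so more often. We show that $\Psi$ is, up to a constant factor, the greatest length of a chain of minimizers with $K$ links.

\begin{lemma}\label{lem:links}
Let $1\le K\le n$, and let $S_1\subset\cdots\subset S_r\subseteq V$ be distinct nonempty sets with $r\le4K$. Then the path ${\bf 0},\bz_{S_1},\ldots,\bz_{S_r}$ has length at most $C\Psi$.
\end{lemma}

\begin{pf}
The chain is part of some merge tree, so the length is at most $C\tau_{\max}$ by Corollary~\ref{cor:upper}. Each link has length at most $2\sqrt\kappa$ by Eq.~\eqref{eq:ball}, so the length is also at most $8K\sqrt\kappa$.

For the remaining bound, note that for $S\subset U$,
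\[\Phi(U)\ge F_S(\bz_U)\ge\Phi(S)+\tfrac12|S|\,\|\bz_U-\bz_S\|^2 .\]
Let $K_j\le2^j$ be the number of links that start from a set whose size lies in $[2^j,2^{j+1})$. Along all of these links but the last, the increments of $\Phi$ sum to at most $\kappa2^j$. So if $K_j\ge1$, their total length is at most $\sqrt{2\kappa K_j}+2\sqrt\kappa\le4\sqrt{\kappa K_j}$. The indices with $2^j\le K$ contribute at most $C\sqrt{\kappa K}$, as does the link from the origin. There are at most $1+\log_2(n/K)$ other indices, and $\sum_jK_j\le4K$. The Cauchy--Schwarz inequality bounds their contribution by $C\sqrt{K\kappa\ln(en/K)}$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm3}]
(a) The functions of Lemma~\ref{lem:ex}(a), on the fixed complete graph, force a distance of $\sqrt\kappa/3$. This suffices if $K<100$. Otherwise, set
\[m=\lfloor K/100\rfloor,\qquad L=\ln\frac n{2m}\ge\ln\frac{en}K,\qquad p=\min\{\kappa,\max\{1,m/L\}\}.\]
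Then $1\le p\le m$. We use the pairs from the proof of Lemma~\ref{lem:ex} with $\theta^2=p/(8\beta)$.

Start from $\lceil p\rceil$ neutral nodes. A {\em round}, applied to a set of size $k$, first adds $r=\lceil k/p\rceil$ up pairs and then adds $r$ down pairs. Since $k/p\le r\le2k/p$, Eq.~\eqref{eq:wedge} applies. The minimizer first moves from the origin to a point of norm
\[\frac{2\beta r\theta}{k+2r}\ge\frac{2\beta\theta}{3p}\ge\frac16\sqrt{\frac\kappa p},\]
and then returns. A round multiplies the size by at most $1+8/p$. Hence $j=\min\{m,\lfloor(p/8)\ln(n/2p)\rfloor\}$ rounds use at most $n$ nodes, and we let any remaining nodes be neutral. The rounds produce sets $S_1\subset\cdots\subset S_{2j}$.

Let $s_0=0$ and $s_k=\lceil\lambda(s_{k-1}+1)\rceil$. For $s_{k-1}\le t<s_k$, let $G(t)$ be complete on $S_k$, with all other nodes isolated. From time $s_{2j}$ on, let it be complete on $V$. Since $s_k+1\le\lambda^2(s_{k-1}+1)$, we have $s_{2j}+1\le\lambda^{4m}\le\lambda^{K-1}\le B$. The sequence is therefore $B$-strongly-connected.

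Up to time $s_k$, the nodes of $S_k$ behave as in an $(s_{k-1}+1)$-strongly-connected instance on $S_k$ alone. By promptness, their expected distance from $\bz_{S_k}$ at time $s_k$ is at most $1/50$. A node of $S_1$ thus travels at least $2j(\frac16\sqrt{\kappa/p}-\frac1{25})\ge\frac j6\sqrt{\kappa/p}$ in expectation. Taking the better of this instance and the first one, we force a distance of at least
\[c\,(j+1)\sqrt{\kappa/p}\ \ge\ c\min\Big\{m,\ \frac p8\ln\frac n{2p}\Big\}\sqrt{\kappa/p}.\]
If $p=\max\{1,m/L\}$, the minimum is at least $m/8$, and the bound is at least $c\min\{m\sqrt\kappa,\sqrt{m\kappa L}\}\ge c\Psi$. Otherwise $p=\kappa<m/L$. Then $m\ge\sqrt{m\kappa L}$, and $n\ge100\kappa$ gives $\kappa\ln(n/2\kappa)\ge c\,\tau_{\max}$. The bound is again at least $c\Psi$.

(b) Assume that $\lambda\ge\lambda_0^2$, and let $\nu=\lfloor\sqrt\lambda\rfloor\ge\lambda_0$. The nodes compute as in the basic protocol. At each of the times $1,\nu,\nu^2,\ldots$, a node {\em approves} the last team, if any, whose checkpoint it has computed. It stands at the latest refinement iterate of the last team it has approved.

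On every instance $V$ is eventually approved, so the protocol is correct. With at most $n$ nodes, this happens before time $\nu\lambda_0B\le\lambda B$ by Lemma~\ref{lem:track}(a). The protocol is therefore $(\lambda,n)$-prompt by Lemma~\ref{lem:track}(b). Since $\nu\ge\lambda^{1/4}$, a node approves at most $\min\{n,3+\ln B/\ln\nu\}\le4K$ teams. Lemmas~\ref{lem:links} and~\ref{lem:track}(c) now give $\E\ell_i\le C\Psi+1$, and $\Psi\ge1$.
\end{pf}

\section{An Example}\label{sec:ex}
Consider the estimation problem simulated in~\cite{NO16}, with vector measurements of equal variance. Node $i$ holds $\bu_i$, its function is $\|\bz-\bu_i\|^2/2$, and the nodes must meet at the mean of the measurements. This is the case $\kappa=1$, and Theorem~\ref{thm1} gives $|T_{\max}(n)-R\ln n|\le5R$. The optimal average distance can be found exactly:
\[T_\avg(n)=R\big(1+\sqrt{\log_2n}\big)\qquad\hbox{if $n=2^h$ and $d\ge h$.}\]

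To see this, take $R=1$. Scaling all the $\e_m$ by a small factor scales the additive term in Eq.~\eqref{eq:plus1} by the same factor. Together with Lemma~\ref{lem:force}, this shows that $T_\avg(n)$ is exactly the supremum of $\frac1n\sum_i\Lambda_i$. In a merge with $D=\|\bz_P-\bz_Q\|$, we have $2\phi_S=abD^2/|S|$, and the nodes move a total of $2abD/|S|=\sqrt{2\phi_S\cdot4ab/|S|}$. The binary entropy of $x\in[0,1]$, in bits, is at least $4x(1-x)$~\cite{To}. Hence Eq.~\eqref{eq:entropy} gives $\sum_S4ab/|S|\le n\log_2n$, while Eq.~\eqref{eq:budget} gives $\sum_S2\phi_S\le n$. By the Cauchy--Schwarz inequality, $\frac1n\sum_i\Lambda_i\le1+\sqrt{\log_2n}$.

For equality, let the $\bu_i$ be the points of $\{\pm1/\sqrt h\}^h$, and merge subcubes one coordinate at a time. Every node first travels a unit distance and then makes $h$ moves of length $1/\sqrt h$.

\section{Conclusion}\label{sec:concl}
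We have determined the distance that nodes must travel to minimize a sum of smooth strongly convex functions over a time-varying directed network about which they know nothing. It can be bounded independently of the connectivity period and of the noise, and the optimal bound is compatible with an $O(1/t)$ rate. Further savings are possible only by lengthening the transient.

Two questions remain. First, for on-site sampling in high dimension with $n<\kappa$, we do not know whether the factor $\sqrt{\ln2\kappa}$ in Theorem~\ref{thm2} is needed. Second, our protocol does without out-degrees, but it uses names and stores announcements, whereas gradient-push is anonymous and stores only $O(d)$ numbers. Our lower bounds apply to all correct methods of that kind. We do not know whether a simple iteration in the style of push-sum can match them.

\end{document}
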